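# One-shot learning down to $n=1$: sharp risk and the cost of linear prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction in a Gaussian latent factor model where the number $n$ of labeled examples is fixed and the dimension $d$ of the context grows. Dicker and Foster showed that, with one factor, an expanded version of principal component regression (PCR) has vanishing risk when $n\ge 9$. We determine the local minimax risk for every $n$, every number of factors $k$, and every number of unlabeled examples. Consistency is possible exactly when $n\ge k$, so a single example suffices in the one-factor model. We find the optimal rate for $n=k$ and the exact leading constant for all $n>k$. The optimum is attained by including the test context in the principal component analysis, with no expansion. In the one-factor model, linear rules are provably worse when the outcome noise is small. They are inconsistent for $n=1$, and they lose a power of $d$ for $n=2,3$, a logarithm for $n=4$, and an explicit constant for $n\ge5$.

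## 1 Introduction

In one-shot learning, a rich context must make up for a very small training set. Dicker and Foster [1] modeled this with one latent factor that drives both a scalar outcome and a $d$-dimensional context. They fixed $n$, let $d\to\infty$, and let the outcome noise variance $\sigma^2$ tend to zero. Classical PCR is then inconsistent. Their main theorem approximates the risk of a bias-corrected rule $\hat y_{bc}$ and implies that it is consistent for $n\ge9$. One leading term of the approximation is only bounded in order, and the risk is infinite for $n=2$. They give no minimax lower bound, and they leave open the multi-factor, semi-supervised and transductive problems.

This article finds the optimal risk in all of these settings. In the model of [1], let $\theta^2$ be the signal variance of the outcome and $\psi^2$ the signal-to-noise ratio of the context. Put $\delta=\sigma^2+1/d$. The local minimax risk is asymptotic to

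$$
\left\{\sigma^2+\frac{\theta^2}{\psi^2d}+\frac{\theta^2}{(n-1)\psi^4d}\right\}\times
\begin{cases}(n-1)/(n-2), & n\ge3,\\ \tfrac12\log(1/\delta), & n=2,\end{cases}
$$

and it has order $\sqrt\delta$ for $n=1$. Rules that are linear in the test context, which include all those in [1], fall short of this benchmark (Table 1). We also complete the analysis of $\hat y_{bc}$: it is consistent exactly when $n\ge3$, and we compute its missing constant for $n\ge5$.

**Table 1.** Order of the minimax risk with one factor, no unlabeled data and $\sigma^2=O(1/d)$.

| | $n=1$ | $n=2$ | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|---|---|
| All rules | $d^{-1/2}$ | $d^{-1}\log d$ | $d^{-1}$ | $d^{-1}$ | $d^{-1}$ |
| Linear rules | $1$ | $d^{-1/2}$ | $d^{-3/4}$ | $d^{-1}\log d$ | $d^{-1}$, larger constant |

The optimal procedure is a familiar one. Extracting factors from all contexts, including the one to be predicted, is standard in diffusion index forecasting [2, 3] and in transductive PCR [4]. It is also known that sample scores recover the factors up to a common linear map when $n$ is fixed [5–7]. Tripuraneni and Mackey [8] studied the benefit of a single test point in linear regression. Our contributions are the fixed-$n$ risk formulas, the matching lower bounds, and the separation from all linear rules.

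The closest successor to [1] is Zhao's de-floored PCR [9], which extends the correction to several components and heterogeneous noise spectra. Its high-probability bounds require $n$ to be large relative to the rank and have unspecified constants. Other work gives risk bounds for factor regression [10], limits for PCR when $d\asymp n$ [11], and minimax rates as $n$ grows [12, 13]. These papers allow more general covariances than we do, but they do not determine the optimal risk at fixed $n$. Ranade and Sahai [14] study few-shot expansion for a deterministic training design.

## 2 Statistical setting

Let

$$
y_i=\mathbf h_i^T\theta+\xi_i,\qquad \mathbf x_i=B\mathbf h_i+\epsilon_i,\qquad i=1,\dots,M,
$$

where $\mathbf h_i\sim N(0,I_k)$, $\xi_i\sim N(0,\sigma^2)$ and $\epsilon_i\sim N(0,\tau^2I_d)$ are independent, $\sigma,\tau>0$, and $B$ is a $d\times k$ matrix of rank $k$. Here $M=n+m+1\le d$. We observe all $M$ contexts and the outcomes $y_1,\dots,y_n$. Thus $m\ge0$ examples are unlabeled, and $\mathbf x_M$ is the test context. A rule $\hat y$ is any measurable function of the observations, and its risk is $R(\hat y)=E(\hat y-y_M)^2$.

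We stack all $M$ rows into $X$, $H$ and $\mathbf y$. A subscript $[n]$ selects the first $n$ rows. Define

$$
\Psi=\frac{B^TB}{\tau^2d},\qquad \Lambda=I+d\Psi,\qquad R_*=\sigma^2+\theta^T\Lambda^{-1}\theta .
$$

Then $R_*$ is the risk of the conditional mean $E(y_M\mid\mathbf x_M)=\mathbf x_M^T\beta$. For $k=1$ we write $\Psi=\psi^2$. The model of [1] is the case $k=1$, $m=0$; our $\theta^2$ and $\psi^2$ are their $\theta^2\eta^2$ and $\eta^2\gamma^2/\tau^2$.

In the *one-shot regime*, $k,n,m$ are fixed and $\delta=\sigma^2+1/d\to0$. A rule is *consistent* if its risk tends to zero. Our asymptotic upper bounds are uniform over all parameters with $(\theta,\Psi,\tau)$ in a compact subset $\mathcal C$ of $\{\theta\ne0,\ \Psi\succ0,\ \tau>0\}$.

For lower bounds, fix a point $(\theta_0,\Psi_0,\tau_0)$ of that open set. For small $r>0$, let $\mathcal N_r$ consist of all $(\theta,B,\tau)$ such that $\|\theta-\theta_0\|$, $\|\Psi-\Psi_0\|$ and $|\tau-\tau_0|$ are at most $r$. The local minimax risk is

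$$
\mathcal M(r)=\inf_{\hat y}\sup_{\mathcal N_r}R(\hat y).
$$

Rules in this infimum may depend on $\sigma$ and $\mathcal N_r$. Positive constants $c,C$ never depend on $d$ or $\sigma$. Unmarked matrix norms are operator norms.

## 3 Principal component regression

Suppose that $n\ge k$. Let $\mathcal V\subset\mathbb R^M$ be the span of the $k$ leading eigenvectors of $XX^T$. Let $V$ be a basis matrix for $\mathcal V$, with last row $\mathbf v_M^T$. *Transductive PCR* regresses the observed outcomes on these scores:

$$
\hat y_{tr}=\mathbf v_M^T(V_{[n]}^TV_{[n]})^{-1}V_{[n]}^T\mathbf y_{[n]} .
$$

This rule has no tuning parameter other than $k$. It is nonlinear in $\mathbf x_M$, because $\mathcal V$ depends on $\mathbf x_M$.

The two smallest sample sizes require clipping. Fix $K>0$ with $K^2\ge\sup_{\mathcal C}\theta^T\Psi^{-1}\theta/\tau^2$. Let $\hat y_{tr}^K$ be the projection of $\hat y_{tr}$ onto the interval with endpoints $\pm K\|\mathbf x_M\|/\sqrt d$.

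## 4 Consistency with $n=1$ and $n=2$

### 4.1 Heuristic analysis for $n=1$

Take $k=n=1$ and $m=0$. For large $d$, the $2\times2$ matrix $XX^T/(\tau^2d)$ is close to $\psi^2HH^T+I$. The identity matrix shifts the leading eigenvalue, which causes the bias of classical PCR. It leaves the leading eigenvector proportional to $(h_1,h_2)$. Hence $\hat y_{tr}\approx y_1h_2/h_1\approx\theta h_2$, and no correction is needed.

The approximation fails when $|h_1|\lesssim\sqrt\delta$. This suggests a risk of order $\sqrt\delta$ after clipping.

### 4.2 Risk bounds at the smallest sample sizes

For $n\ge k+1$, define

$$
\rho=\sigma^2+\frac{\theta^T\Psi^{-1}\theta}{d}+\frac{\theta^T\Psi^{-2}\theta}{(M-k-1)d},\qquad
R_{opt}=\begin{cases}\dfrac{n-1}{n-k-1}\,\rho, & n\ge k+2,\\[2mm] \dfrac k2\,\rho\log(1/\delta), & n=k+1.\end{cases}
$$

**Theorem 1.** *On $\mathcal C$, $R(\hat y^K_{tr})\le R(\hat y_{tr})$ for every $n\ge k$. Moreover, in the one-shot regime:*

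*(a) If $n=k$, then $R(\hat y_{tr}^K)=O(\sqrt\delta)$.*

*(b) If $n=k+1$, then $R(\hat y_{tr}^K)\le\{1+o(1)\}R_{opt}$.*

The proof is in Appendix A.

## 5 Risk approximations and optimality

When $n\ge k+2$, clipping is unnecessary, and we have a finite-sample formula valid for all parameter values. Let $\psi_{\min}^2$ be the smallest eigenvalue of $\Psi$, and put

$$
\Delta_0=\frac{d-k}{M-k-1}\,\theta^T(d\Psi)\Lambda^{-3}\theta .
$$

**Theorem 2.** *Let $n\ge k+2$, and let $\alpha\in[0,2]$ satisfy $2\alpha<M-k-1$. Then*

$$
R(\hat y_{tr})=\frac{n-1}{n-k-1}(R_*+\Delta),\qquad
|\Delta-\Delta_0|\le C\Delta_0\min\{1,(Md\psi_{\min}^4)^{-\alpha/4}\},\tag{1}
$$

*where $C$ depends only on $k$ and $\alpha$. In particular, $R(\hat y_{tr})=\{1+o(1)\}R_{opt}$ in the one-shot regime.*

Theorem 2 is also proved in Appendix A. The next result, proved in Appendix B, shows that Theorems 1 and 2 are sharp. Write $R^0_{opt}$ for $R_{opt}$ evaluated at $(\theta_0,\Psi_0)$.

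**Theorem 3.** *For every small fixed $r>0$, in the one-shot regime,*

$$
\mathcal M(r)\ge\begin{cases}c, & n<k,\\ c\sqrt\delta, & n=k,\\ \{1-o(1)\}R_{opt}^0, & n>k.\end{cases}
$$

Since $R_{opt}/R^0_{opt}\to1$ uniformly on $\mathcal N_r$ as $r\to0$, these theorems combine to give our main conclusion.

**Corollary 1.** *Uniformly consistent prediction on $\mathcal N_r$ is possible if and only if $n\ge k$. If $n=k$, then $\mathcal M(r)\asymp\sqrt\delta$. If $n>k$, then*

$$
\lim_{r\to0}\limsup_{\delta\to0}\left|\frac{\mathcal M(r)}{R_{opt}^0}-1\right|=0 .
$$

*The rule $\hat y_{tr}^K$ attains these values.*

An oracle that knows the column space of $B$ can run least squares on $k$ Gaussian covariates. Its risk is $R_{or}=R_*(n-1)/(n-k-1)$, as in [1, Proposition 2]. The last term of $\rho$ is therefore the cost of not knowing that space. It decreases with the number of unlabeled examples as $1/(n+m-k)$.

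Dicker and Foster asked how much unlabeled data would make expansion unnecessary. By Theorem 2, none is required beyond the test context itself.

## 6 Linear rules

In this section $k=1$ and $m=0$. A rule is *linear* if $\hat y=\mathbf x_M^T\hat\beta$, where $\hat\beta$ is an arbitrary measurable function of $(X_{[n]},\mathbf y_{[n]})$. Let $\mathcal M_{lin}(r)$ be the local minimax risk over linear rules.

Let $l_1\ge\dots\ge l_n$ be the eigenvalues of $X_{[n]}X_{[n]}^T$, and let $\mathbf v$ be its leading unit eigenvector. Consider

$$
\hat\beta_f=\frac{\mathbf v^T\mathbf y_{[n]}}{l_1-f}\,X_{[n]}^T\mathbf v .
$$

The choice $f=l_n$ gives the rule $\hat y_{bc}$ of [1]. The choice $f=(l_2+\dots+l_n)/(n-1)$ is the noise-reduction correction of Yata and Aoshima [15], also used in [9]. We call the resulting rule $\hat y_{nr}$.

Let $\Phi_n(d)$ be the rate in the last row of Table 1. For $n\ge5$, put

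$$
\Omega=\frac{\theta^2}{(n-2)(n-4)\psi^4d},\qquad c_n=2+E\lambda_{\min}(\mathsf G_{n-1})^2 .
$$

Here $\mathsf G_j$ is a symmetric $j\times j$ Gaussian (GOE) matrix, with variance 2 on the diagonal and 1 off it. Write $\Omega^0$ for $\Omega$ evaluated at $(\theta_0,\psi_0)$.

**Theorem 4.** *The following hold in the one-shot regime.*

*(a) If $n\le4$, then $\mathcal M_{lin}(r)\ge c\,\Phi_n(d)$. If $n\ge5$, then*

$$
\mathcal M_{lin}(r)\ge R^0_{opt}+\frac{2n}{n-1}\Omega^0-o(\delta).
$$

*(b) If $n\ge3$, then $\hat y_{bc}$ and $\hat y_{nr}$ have risk $O\{\sigma^2+\Phi_n(d)\}$. If $n=2$, the choice $f=(1-d^{-1/2})l_2$ has risk $O(\sigma^2\log d+d^{-1/2})$.*

*(c) If $n\ge5$, then*

$$
R(\hat y_{nr})=R_{opt}+\frac{2n}{n-1}\Omega+o(\delta),\qquad R(\hat y_{bc})=R_{opt}+c_n\Omega+o(\delta).
$$

The proof is in Appendix C. Part (b) lowers the sample size required in [1] from 9 to 3. This is best possible for $\hat y_{bc}$, whose risk is infinite at $n=2$ [1, Section 4.1].

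The trace and the traceless part of $\mathsf G_{n-1}$ are independent, so $c_n>2+2/(n-1)=2n/(n-1)$. Suppose that $n\ge5$ and $\sigma^2=O(1/d)$. Then $\hat y_{nr}$ is optimal among linear rules, it strictly improves on $\hat y_{bc}$, and $\hat y_{tr}$ strictly improves on both. The excess of $R(\hat y_{bc})$ over $R_{or}$ is asymptotically $1+c_n/(n-4)$ times the optimal excess.

## 7 Numerical results

We ran no new simulations, but those of [1] provide a check on Theorem 4. They use $\theta^2=64$, $\psi^2=1$ and $\sigma^2=0.1$. Table 2 compares our leading terms with the differences reported there. The values $c_9\approx24$ and $c_{20}\approx64$ come from the Tracy–Widom approximation and are used only in this table.

**Table 2.** Risk in excess of the oracle.

| $n$ | $d$ | $\hat y_{tr}$, Thm. 2 | $\hat y_{nr}$, Thm. 4 | $\hat y_{bc}$, Thm. 4 | $\hat y_{bc}$, simulated in [1] | $\hat y_{bc}$, predicted in [1] |
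|---|---|---|---|---|---|---|
| 9 | 500 | 0.0183 | 0.0265 | 0.106 | 0.0978 | 0.0254 |
| 20 | 500 | 0.0071 | 0.0080 | 0.036 | 0.0334 | 0.0093 |
| 9 | 5000 | 0.0018 | 0.0027 | 0.0106 | 0.0097 | 0.0025 |
| 20 | 5000 | 0.0007 | 0.0008 | 0.0036 | 0.0037 | 0.0009 |

The formula for $\hat y_{bc}$ is within about 10% of the simulated excess in each case.

## 8 Discussion

In this model, one labeled example per factor is necessary and sufficient. Expansion repairs the bias that arises when training and test contexts are scored differently. Scoring them together removes the bias and is optimal.

Several questions remain. For $n=k$ we know the rate but not the constant. Theorem 4 covers only one factor without unlabeled data. Our proofs also use a known $k$ and isotropic Gaussian noise, and it would be useful to know how the constants change without these assumptions.

## Appendix A: Proof of Theorems 1 and 2

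Put $\nu=n-k+1$, $U=B(B^TB)^{-1/2}$ and $A=XU/\tau$. Then $A=Z\Lambda^{1/2}$ for a standard Gaussian $M\times k$ matrix $Z$. Gaussian conditioning gives

$$
XX^T/\tau^2=AA^T+\mathsf W,\qquad \mathbf y=A\mathbf b+\zeta,\qquad \mathbf b=\Lambda^{-1}(d\Psi)^{1/2}\theta,\qquad \beta=U\mathbf b/\tau .
$$

Here $\mathsf W$ is a standard Wishart matrix with $d-k$ degrees of freedom, independent of $A$. The vector $\zeta\sim N(0,R_*I)$ is independent of $X$. Let $Q$ be the projection onto $\mathcal V^\perp$, and define

$$
D=\mathsf W-(d-k)I,\qquad \Delta=\frac{E\|QA\mathbf b\|^2}{M-k}.
$$

Lemma A1 below shows that $y_M-\hat y_{tr}=\sqrt L\,e$. In this factorization $L$ is independent of $(e,\|X\|_F)$, $1/L\sim\mathrm{Beta}(\nu/2,k/2)$, and $Ee^2=R_*+\Delta$.

For $\nu\ge3$ we have $EL=(n-1)/(n-k-1)$, so (1) follows from Lemma A2(b). Taking $\alpha=1/4$ in that lemma also gives $Ee^2=\{1+o(1)\}\rho\asymp\delta$ whenever $n\ge k+1$. This proves Theorem 2.

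For Theorem 1, let $G(u)=E\min(L,u)$. For $t\ge1$ we have $P(L>t)\asymp t^{-\nu/2}$, and this probability equals $1-(1-1/t)^{k/2}$ when $\nu=2$. Integration gives

$$
\begin{aligned}
\nu=1:&\quad G(u)\le C\sqrt u\ \ (u\ge0),\qquad G(u)\ge c\sqrt u\ \ (u\ge1);\\
\nu=2:&\quad G(u)=\tfrac k2\log(1+u)+O(1)\ \ (u\ge 0);\\
\nu\ge3:&\quad G(u)\to(n-1)/(n-k-1)\ \ (u\to\infty).
\end{aligned}\tag{2}
$$

Since $\|\beta\|\le K/\sqrt d$, the conditional mean $\mathbf x_M^T\beta$ lies in the clipping interval. Every rule satisfies $R(\hat y)=R_*+E(\hat y-\mathbf x_M^T\beta)^2$, so clipping cannot increase the risk.

Let $Y=2K\|X\|_F/\sqrt d$, whose moments of each order are bounded. We have $|\hat y^K_{tr}-y_M|\le\min(\sqrt L|e|,Y)+2|\zeta_M|$. By independence,

$$
R(\hat y_{tr}^K)^{1/2}\le\left[E\{e^2G(Y^2/e^2)\}\right]^{1/2}+2R_*^{1/2}.\tag{3}
$$

If $\nu=2$, apply Jensen's inequality to the jointly concave function $(p,q)\mapsto p\log(1+q/p)$. The expectation in (3) is at most

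$$
\tfrac k2\,Ee^2\,\log(1+EY^2/Ee^2)+O(\delta)\le\{1+o(1)\}\tfrac k2\rho\log(1/\delta).
$$

Since $R_*=O(\delta)$, part (b) follows.

If $\nu=1$, the expectation in (3) is at most $CE(|e|Y)\le C(E|e|^{3/2})^{2/3}$. We have $\mathbf b^T\Lambda^{-1}\mathbf b=O(d^{-2})$, so Lemmas A1 and A2(a) give

$$
|e|\le\|\zeta\|+Cd^{-1}\|D\|\,\lambda_{\min}(Z^TZ)^{-1/2}.
$$

Because $M-k+1\ge2$, Lemma D1 shows that $E\lambda_{\min}(Z^TZ)^{-3/4}<\infty$. Hence $(E|e|^{3/2})^{2/3}=O(\sqrt\delta)$, which proves part (a). $\square$

It remains to prove the two lemmas. For an $M\times k$ matrix $V$ such that $V_{[n]}$ has rank $k$, define $\mathbf a(V)\in\mathbb R^M$ by

$$
\mathbf a_{[n]}=-V_{[n]}(V_{[n]}^TV_{[n]})^{-1}\mathbf v_M,\qquad a_M=1,\qquad a_i=0\quad(n<i<M).\tag{4}
$$

This vector depends only on the column space of $V$, and $V^T\mathbf a=0$.

**Lemma A1.** *Let $n\ge k$, $\mathbf a=\mathbf a(V)$, $L=\|\mathbf a\|^2$ and $e=\mathbf a^T\mathbf y/\|\mathbf a\|$. Then $y_M-\hat y_{tr}=\sqrt L\,e$, $|e|\le\|Q\mathbf y\|$ and $Ee^2=R_*+\Delta$. Moreover, $L$ is independent of $(e,\|X\|_F)$, and $1/L\sim\mathrm{Beta}(\nu/2,k/2)$.*

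*Proof.* By (4), $y_M-\hat y_{tr}=\mathbf a^T\mathbf y=\mathbf a^TQ\mathbf y$.

The rows of $(X,\mathbf y)$ are iid centered Gaussian vectors. Their joint law is therefore invariant under left multiplication by any $M\times M$ orthogonal matrix. This action preserves $\|Q\mathbf y\|$ and $\|X\|_F$. It is transitive on pairs consisting of a $k$-dimensional subspace and a unit vector orthogonal to it.

Given these two norms, it follows that $\mathcal V$ is uniformly distributed. Given $\mathcal V$ as well, $Q\mathbf y/\|Q\mathbf y\|$ is uniform on the unit sphere of $\mathcal V^\perp$. Thus $(e,\|X\|_F)$ is independent of $\mathcal V$, and

$$
Ee^2=E\|Q\mathbf y\|^2/(M-k)=R_*+\Delta.
$$

Finally, $\mathcal V$ has the same law as the column space of $H$. So $V_{[n]}$ has rank $k$ almost surely, and $L$ has the law of $1+\mathbf h_M^T(H_{[n]}^TH_{[n]})^{-1}\mathbf h_M$. This is the law of $1+\chi_k^2/\chi^2_\nu$ with independent chi-squared variables. $\square$

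**Lemma A2.** *(a) $\|QA\mathbf b\|^2\le4\|D\|^2\,\mathbf b^T\Lambda^{-1}\mathbf b/\lambda_{\min}(Z^TZ)$.*

*(b) The bound on $|\Delta-\Delta_0|$ in (1) holds whenever $\alpha\in[0,2]$ and $2\alpha<M-k-1$.*

*Proof.* We use a perturbation argument of Davis–Kahan type. Let $S=AA^T+D$. Then $QS=QSQ$, and $\|QSQ\|\le\|D\|$ by Weyl's inequality. Since $AA^T=S-D$,

$$
QA=(QSQ-QD)A(A^TA)^{-1}.\tag{5}
$$

Put $\mathbf w=A(A^TA)^{-1}\mathbf b$. Part (a) follows from (5) and

$$
\|\mathbf w\|^2=\mathbf b^T(A^TA)^{-1}\mathbf b\le \mathbf b^T\Lambda^{-1}\mathbf b/\lambda_{\min}(Z^TZ).
$$

Let $Q_0=I-A(A^TA)^{-1}A^T$. The projections $Q$ and $Q_0$ have equal rank, so (5) gives

$$
\|Q-Q_0\|=\|Q(I-Q_0)\|\le\min\left\{1,\frac{2\|D\|}{d\psi_{\min}^2\lambda_{\min}(Z^TZ)}\right\}.
$$

Because $Q_0\mathbf w=0$, (5) also gives $QA\mathbf b=-Q_0D\mathbf w+\mathbf r$, where

$$
\mathbf r=QSQ(Q-Q_0)\mathbf w-(Q-Q_0)D\mathbf w,\qquad \|\mathbf r\|\le2\|D\|\,\|Q-Q_0\|\,\|\mathbf w\|.
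$$

Given $A$, for each unit vector $\mathbf q\perp\mathbf w$, the variable $\mathbf q^TD\mathbf w$ has second moment $(d-k)\|\mathbf w\|^2$. By Lemma D1,

$$
E\|Q_0D\mathbf w\|^2=(M-k)(d-k)\frac{\mathbf b^T\Lambda^{-1}\mathbf b}{M-k-1}=(M-k)\Delta_0 .
$$

Next use $\min(1,x)^2\le x^\alpha$, the independence of $D$ and $Z$, and Lemma D1:

$$
E\|\mathbf r\|^2\le C\,\mathbf b^T\Lambda^{-1}\mathbf b\,\frac{(dM)^{1+\alpha/2}}{(d\psi_{\min}^2)^\alpha M^{1+\alpha}}\le C(M-k)\Delta_0\,(Md\psi^4_{\min})^{-\alpha/2}.
$$

The same bound holds with $\alpha=0$. The triangle inequality in $L^2$ now proves (b). $\square$

## Appendix B: Proof of Theorem 3

The proof averages over the loadings, so that the $d$ columns of $X$ become an iid sample from a model of fixed dimension. We then apply a van Trees inequality in a direction built from (4).

**The prior.** Fix $\tau=\tau_0$ and rescale $X$ so that $\tau=1$. Give $B$ iid $N(0,\Psi_0)$ rows. Independently, give $\theta$ a smooth density $\pi_1$ with finite Fisher information and compact support close to $\theta_0$. By Lemma D3, it suffices to bound the Bayes risk

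$$
\bar R=\sigma^2+E(\hat y-\mathbf h_M^T\theta)^2
$$

of a bounded rule. Given $\omega=(H,\theta)$, the columns of $X$ are iid $N(0,\Sigma)$ with $\Sigma=I+H\Psi_0H^T$. They are independent of $\mathbf y_{[n]}\sim N(H_{[n]}\theta,\sigma^2I)$.

If $n<k$, then $\bar R\ge E\operatorname{Var}(\mathbf h_M^T\theta\mid H,H_{[n]}\theta)$. This is a positive constant, since $\theta$ has a density and $\mathbf h_M$ almost surely lies outside the row space of $H_{[n]}$. From now on $n\ge k$.

**The direction.** Let $\mathbf a=\mathbf a(H)$ and $L=\|\mathbf a\|^2$. Put

$$
\mathbf c=d^{-1}\{\Psi_0^{-1}+\Psi_0^{-1}(H^TH)^{-1}\Psi_0^{-1}\}\theta,\qquad v=\mathbf c^T\theta,
$$

and consider the vector field

$$
\dot H=\mathbf a\mathbf c^T,\qquad \dot\theta=(\sigma^2+v)(H_{[n]}^TH_{[n]})^{-1}\mathbf h_M .
$$

Along this field, $\dot\Sigma=\mathbf a\mathbf g^T+\mathbf g\mathbf a^T$ with $\mathbf g=H\Psi_0\mathbf c$. We have $\Sigma\mathbf a=\mathbf a$, $\mathbf a^T\mathbf g=0$ and $H^T\Sigma^{-1}H=\{\Psi_0+(H^TH)^{-1}\}^{-1}$. The Fisher information in $X$ is therefore

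$$
\tfrac d2\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}=dL\,\mathbf g^T\Sigma^{-1}\mathbf g=Lv .
$$

The mean $H_{[n]}\theta$ has derivative $-\sigma^2\mathbf a_{[n]}$, so the information in $\mathbf y_{[n]}$ is $\sigma^2(L-1)$. The target $\mathbf h_M^T\theta$ has derivative $v+(\sigma^2+v)(L-1)$. Thus the total information and the derivative of the target both equal

$$
F=L(\sigma^2+v)-\sigma^2\ge0.
$$

**The cutoff.** Let $T=\operatorname{tr}\{(H_{[n]}^TH_{[n]})^{-1}\}$ and $t\ge1$. Multiply the field by $\varphi=\chi(H^TH)\varphi_0(T/t)$. Both factors are smooth with values in $[0,1]$. The function $\chi$ has compact support in the positive definite matrices, while $\varphi_0=1$ on $[0,1]$ and $\varphi_0=0$ on $[2,\infty)$.

On the support of $\chi$, the matrix $H$ is bounded and $T\ge c$. The following bounds hold there.

- The quantities $\mathbf c$, $v$ and their first derivatives are $O(\delta)$.
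- $\|\mathbf a\|=O(T^{1/2})$, and the first derivatives of $\mathbf a$ are $O(T)$. This follows by applying $\mathrm d(J^+)=-J^+(\mathrm dJ)J^++(J^TJ)^{-1}(\mathrm dJ)^T(I-JJ^+)$ to the pseudoinverse of $J=H_{[n]}$.
- The vector $\dot\theta$ and its derivatives in $\theta$ are $O(\delta T)$.
- $\|\nabla T\|=O(T^{3/2})$. Hence the derivative of $\varphi_0(T/t)$ along $\dot H$ is $O(\delta T^2/t)$, which is $O(\delta T)$ when $T\le2t$.

Apply Lemma D2 with $\ell=\hat y-\mathbf h_M^T\theta$, $g_1=0$, $g_0=-\varphi F$ and information $\varphi^2F\le\varphi F$. By the bounds above, its prior term satisfies

$$
|\mathsf S|\le C\delta T\{1+\|\nabla\log\pi_1(\theta)\|\}\mathbf 1\{T\le2t\}.
$$

Let $\nu'=\min(\nu,3)$. Lemma D1 gives $P(T>s)\le Cs^{-\nu'/2}$, so $E\mathsf S^2\le C\delta^2t^{2-\nu'/2}$. Consequently

$$
\bar R\ge\sigma^2+E(\varphi F)-C\delta^2t^{2-\nu'/2}.
$$

For every $u>0$,

$$
\sigma^2+\varphi F\ge\varphi L(\sigma^2+v)\ge\chi\cdot(\sigma^2+v)\min(L,u)-C\delta u\mathbf 1\{T>t\}.
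$$

The variable $L$ depends only on the column space of $H$, so it is independent of $(H^TH,\theta)$. We obtain

$$
\bar R\ge G(u)\,E\{\chi\cdot(\sigma^2+v)\}-C\delta ut^{-\nu'/2}-C\delta^2t^{2-\nu'/2},\tag{6}
$$

where $C$ does not depend on $u$ or $t$.

**Conclusion.** Suppose that $\nu\ge2$, and fix $\varepsilon>0$. Recall that $E(H^TH)^{-1}=I/(M-k-1)$. Take $\pi_1$ sufficiently concentrated, and take $\chi=1$ on a sufficiently large compact set. Then $E\{\chi\cdot(\sigma^2+v)\}\ge(1-\varepsilon)\rho(\theta_0,\Psi_0)$ for all $d$ and $\sigma$. With $u=t=1/\delta$, the negative terms in (6) are $O(\delta^{\nu'/2})=o(R^0_{opt})$. By (2), $\bar R\ge\{1-\varepsilon-o(1)\}R_{opt}^0$, and $\varepsilon$ is arbitrary.

If $\nu=1$, fix any nonzero $\chi$ and take $t=\varepsilon/\delta$ and $u=\varepsilon^2/\delta$. For small $\delta$, (2) and (6) give $\bar R\ge(c\varepsilon-C\varepsilon^{3/2})\sqrt\delta$. A small fixed $\varepsilon$ completes the proof. $\square$

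## Appendix C: Proof of Theorem 4

In this appendix $X$, $\mathbf y$ and $\mathbf h=H_{[n]}$ contain only the $n$ training rows.

### Part (a)

Give $B$ iid $N(0,\gamma^2)$ entries, where $\gamma^2=\tau_0^2\psi_0^2$. Give $\theta$ and $\log\tau^2$ independent smooth priors with finite Fisher information, supported close to $\theta_0$ and $\log\tau_0^2$. By Lemma D3, it suffices to treat bounded $\hat\beta$. Within this part, write

$$
\psi^2=\gamma^2/\tau^2,\qquad W=\|\mathbf h\|^2\sim\chi_n^2,\qquad s=\gamma^2W+\tau^2,\qquad \kappa=\gamma^2/s .
$$

The risk given the training data and the parameters is $\sigma^2+(B^T\hat\beta-\theta)^2+\tau^2\|\hat\beta\|^2$. Given the data and $\omega=(\mathbf h,\log\tau^2,\theta)$, we have $B\sim N(\kappa X^T\mathbf h,\kappa\tau^2I)$. The Bayes risk is therefore

$$
\bar R=\sigma^2+E\ell^2+E\{\tau^2(1+\kappa)\|\hat\beta\|^2\},\qquad \ell=\kappa\mathbf h^TX\hat\beta-\theta .\tag{7}
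$$

For functions $p,z,q$ of $\omega$, consider the field

$$
\dot{\mathbf h}=\alpha\mathbf h,\qquad (\log\tau^2)^{\cdot}=z,\qquad \dot\theta=q-\alpha\theta,\qquad\text{where }\alpha=\frac{ps-z\tau^2}{2\gamma^2W}.
$$

Given $\omega$, each column of $X$ has covariance $\gamma^2\mathbf h\mathbf h^T+\tau^2I$. Its eigenspaces are constant along the field. Its eigenvalues $s$ and $\tau^2$ have logarithmic derivatives $p$ and $z$. The mean of $\mathbf y$ has derivative $q\mathbf h$, and $\kappa\mathbf h$ has derivative $(\alpha-p)\kappa\mathbf h$. So the information and the derivative of $\ell$ are

$$
\mathcal I=\frac d2\{p^2+(n-1)z^2\}+\frac{Wq^2}{\sigma^2},\qquad
\dot\ell=(\alpha-p)\ell+F,\qquad F=\frac{\theta(p-z)}{\psi^2W}-q .
$$

We multiply the field by a smooth cutoff $\varphi(W)\in[0,1]$ with compact support in $(0,\infty)$. Lemma D2 then applies with $g_1=\varphi(\alpha-p)$, $g_0=\varphi F$ and information $\varphi^2\mathcal I$.

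*The case $n=1$.* Take $p=q=0$, $z=1$ and a fixed nonzero $\varphi$. Then $\mathcal I=0$, while $E(\varphi F)\neq0$ and $E\mathsf S^2<\infty$ do not depend on $d$ or $\sigma$. Hence $E\ell^2\ge c$.

*The cases $n=2,3,4$.* Take $p=2\theta/(d\psi^2W)$, $z=-p/(n-1)$ and $q=0$. Then

$$
\mathcal I=F=\frac{2n\theta^2}{(n-1)d\psi^4W^2}.\tag{8}
$$

Let $\varphi=1$ on $[2w_0,1]$ and $\varphi=0$ off $[w_0,2]$, with $|W\varphi'(W)|\le C$. On this support, the functions $\alpha$, $p$, $z$, $W\partial_W\alpha$, and the derivatives of $\alpha$ and $z$ in $\theta$ and $\log\tau^2$, are all $O(d^{-1}W^{-2})$. So $E\mathsf S^2\le Cd^{-2}E(W^{-4};W\ge w_0)$, and

$$
E\ell^2\ge\frac cd\int_{2w_0}^1w^{n/2-3}\,\mathrm dw-\frac{C}{d^2}\,w_0^{n/2-4}.
$$

Taking $w_0$ to be a large fixed multiple of $d^{-1/2}$ gives $E\ell^2\ge c\Phi_n(d)$.

*The case $n\ge5$.* Keep $p$ and $z$, and take $q=-\sigma^2/W$. This adds $\sigma^2/W$ to both $\mathcal I$ and $F$ in (8). For fixed $\varphi$ we have $E\mathsf S^2=O(\delta^2)$, so

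$$
E\ell^2\ge E\left[\varphi(W)\left\{\frac{\sigma^2}W+\frac{2n\theta^2}{(n-1)d\psi^4W^2}\right\}\right]-O(\delta^2).\tag{9}
$$

The claim is immediate along any subsequence on which $E\ell^2$ stays away from zero. We may therefore assume that $E\ell^2\to0$. By Cauchy–Schwarz, $\|\hat\beta\|^2\ge(\theta+\ell)^2/(\kappa^2\|X^T\mathbf h\|^2)$. Given $\omega$, we have $\|X^T\mathbf h\|^2\sim sW\chi_d^2$. Fatou's lemma yields

$$
\liminf\, d\,E\{\tau^2(1+\kappa)\|\hat\beta\|^2\}\ge E\frac{\theta^2\tau^2(1+\kappa)}{\kappa^2sW}
=E\left\{\frac{\theta^2}{\psi^2}+\frac{\theta^2}{\psi^2W}+\frac{\theta^2}{\psi^4W}\right\}.\tag{10}
$$

Insert (9) and (10) into (7). After taking $\delta\to0$, let $\varphi\uparrow1$ and let the priors concentrate. The identities $EW^{-1}=1/(n-2)$ and $EW^{-2}=1/\{(n-2)(n-4)\}$ give the stated bound. $\square$

### Parts (b) and (c)

By scale invariance, take $\tau=1$. Use the notation of Appendix A with $n$ rows. Thus $A\in\mathbb R^n$ and $\|A\|^2=\lambda W$, where $\lambda=1+\psi^2d$ and $W\sim\chi_n^2$. Also $\lambda b^2=\theta^2\{1+o(1)\}$. Put

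$$
g=l_1-f,\qquad t=(A^T\mathbf v)^2,\qquad w=\mathbf v^T\mathsf W\mathbf v=l_1-t.
$$

The component of $\hat\beta_f$ along $U$ is $(A^T\mathbf v)(\mathbf v^T\mathbf y)/g$. The orthogonal component has squared norm $w(\mathbf v^T\mathbf y)^2/g^2$. Integrating out $\zeta$ and using $t-g=f-w$ gives

$$
R=R_*+\lambda b^2E\frac{(f-w)^2}{g^2}+R_*E\frac{\lambda t+w}{g^2}+b^2E\frac{wt}{g^2}.\tag{11}
$$

**Inverse moments of $g$.** We claim that, for large $d$ and all $x>0$,

$$
P(g\le x\sqrt d\mid A)\le Cx^3 .\tag{12}
$$

For $n\ge3$, both choices of $f$ satisfy $g\ge(l_1-l_n)/(n-1)$. In any orthonormal basis, the off-diagonal entries of $XX^T$ have absolute value at most $l_1-l_n$. Choose a basis beginning with $A/\|A\|$. The off-diagonal entries are then those of $\mathsf W$.

Bartlett's decomposition writes three of these entries as $T_1N_1$, $T_1N_2$ and $N_1N_2+T_2N_3$. Here $T_j^2\sim\chi^2_{d-j}$ and $N_j\sim N(0,1)$ are independent. The joint density of the three entries is at most $E(T_1^{-2}T_2^{-1})=O(d^{-3/2})$, which proves (12).

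For the rule with $n=2$, we have $\sqrt d/g\le d/l_2\le d\operatorname{tr}(\mathsf W^{-1})$. Now (12) follows from Lemma D1 and Markov's inequality.

Let $N=\|A\|^2+\sqrt d\asymp d(W+d^{-1/2})$. Weyl's inequality gives $g\ge l_1-l_2\ge\|A\|^2-2\|D\|$. Hence

$$
N/g\le1+(1+2\|D\|/\sqrt d)\,\sqrt d/g.
$$

By (12), Lemma D1 and Hölder's inequality, $E\{(N/g)^{5/2}\mid A\}\le C$. A second use of Hölder's inequality gives

$$
E(\Xi^{9/8}\mid A)\le C,\qquad\text{where }\Xi=(1+\|D\|/\sqrt d)^2(N/g)^2 .\tag{13}
$$

**Rates.** The numbers $w,l_2,\dots,l_n$ all lie within $\|D\|$ of $d-1$. So $|f-w|\le3\|D\|+\sqrt d$. Since $t\le N$,

$$
\frac{(f-w)^2+w}{g^2}\le\frac{Cd}{N^2}\,\Xi,\qquad \frac{\lambda t+wt}{g^2}\le\frac{Cd}N\,\Xi .\tag{14}
$$

Substituting in (11) gives

$$
R\le C\delta\{1+E(W+d^{-1/2})^{-1}\}+Cd^{-1}E(W+d^{-1/2})^{-2}.
$$

The density of $W$ at $x$ is at most $Cx^{n/2-1}$. The first expectation is therefore $O(1)$ for $n\ge3$ and $O(\log d)$ for $n=2$, and the last term is $O\{\Phi_n(d)\}$. This proves (b).

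**Constants.** Let $n\ge5$. By compactness, it suffices to consider sequences along which $\theta$ and $\psi$ converge. Condition on $W$, and rotate $A$ onto the first coordinate axis. Then $D/\sqrt d$ converges in distribution to $\mathsf G_n$.

By (5), $\|QA\|\le2\|D\|/\|A\|=O_P(1)$. So $Q$ converges to the projection onto the last $n-1$ coordinates, and $QSQ=QDQ+O_P(1)$. It follows that

$$
t/\lambda\to W,\qquad g/\lambda\to W,\qquad w/d\to1,\qquad (f-w)/\sqrt d\Rightarrow\mu-(\mathsf G_n)_{11}.
$$

For $\hat y_{bc}$, $\mu$ is the smallest eigenvalue of the lower right $(n-1)\times(n-1)$ block of $\mathsf G_n$. For $\hat y_{nr}$, it is the mean eigenvalue of that block. The block is independent of $(\mathsf G_n)_{11}\sim N(0,2)$. Thus $E\{\mu-(\mathsf G_n)_{11}\}^2=2+E\mu^2$, which equals $c_n$ and $2n/(n-1)$ in the two cases.

Bounds (13) and (14) give uniform integrability conditional on $W$. They also dominate the relevant conditional means by $C(W^{-1}+W^{-2})$, which is integrable for $n\ge5$. Hence $E(w/g^2)\to0$, and

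$$
dE\frac{(f-w)^2}{g^2}\to\frac{2+E\mu^2}{\psi^4(n-2)(n-4)},\qquad E\frac{\lambda t}{g^2}\to\frac1{n-2},\qquad E\frac{wt}{g^2}\to\frac1{\psi^2(n-2)} .
$$

Substitution in (11) proves (c). $\square$

## Appendix D: Additional lemmas

The first lemma collects standard facts. Part (a) is [1, Lemma D1]. The distributional statements in (b) are in [16, Chapter 3], and the bounds follow from the chi-squared density.

**Lemma D1.** *(a) If $d\ge M$ and $p>0$, then $E\|D\|^p\le C_p(dM)^{p/2}$.*

*(b) Let $Z$ be a standard Gaussian $j\times k$ matrix with $j\ge k$. Its column space is uniform and independent of $Z^TZ$. Each diagonal entry of $(Z^TZ)^{-1}$ has the law of $1/\chi^2_{j-k+1}$. If $j\ge k+2$, then $E(Z^TZ)^{-1}=I/(j-k-1)$. The trace $T=\operatorname{tr}\{(Z^TZ)^{-1}\}\ge1/\lambda_{\min}(Z^TZ)$ satisfies*

$$
P(T>s)\le C_{j,k}\,s^{-(j-k+1)/2},\qquad ET^p\le C_{k,p}\,j^{-p}\quad(0<2p<j-k+1).
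$$

The next lemma is a variant of the multivariate van Trees inequality of Gill and Levit [17].

**Lemma D2.** *Let $\omega$ have a smooth density $\pi$. Given $\omega$, let the data have a nondegenerate Gaussian density $p_\omega$ whose mean and covariance are smooth in $\omega$. Let $\partial$ denote differentiation along a smooth vector field $\mathsf F$ such that $\pi\mathsf F$ has compact support.*

*Let $\ell(\omega,\mathrm{data})$ be smooth in $\omega$, with at most linear growth in the data, locally uniformly in $\omega$. Suppose that $\partial\ell=g_1(\omega)\ell+g_0(\omega)$ with $g_0,g_1$ continuous. Put*

$$
\bar{\mathcal I}=E(\partial\log p_\omega)^2,\qquad \mathsf S=g_1+\operatorname{div}(\pi\mathsf F)/\pi,
$$

*and assume $E\mathsf S^2<\infty$. Then $(Eg_0)^2\le E\ell^2\,(\bar{\mathcal I}+E\mathsf S^2)$. If also $\bar{\mathcal I}\le|Eg_0|$, then $E\ell^2\ge|Eg_0|-E\mathsf S^2$.*

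*Proof.* For fixed data, $\int\operatorname{div}(\ell p_\omega\pi\mathsf F)\,\mathrm d\omega=0$. Compact support and Gaussian tails justify integrating this identity over the data. The result is

$$
E\{\ell\,(\partial\log p_\omega+\mathsf S)\}=-Eg_0 .
$$

The score has mean zero given $\omega$, so it is orthogonal to $\mathsf S$. Cauchy–Schwarz gives the first claim. The second follows from $x^2/(x+y)\ge x-y$ for $x>0$ and $y\ge0$. $\square$

**Lemma D3.** *For the prior of Appendix B, $\mathcal M(r)$ is at least the infimum of the Bayes risk over bounded rules, minus $o(1/d)$. For the prior of Appendix C, the same holds for $\mathcal M_{lin}(r)$ and linear rules with bounded $\hat\beta$.*

*Proof.* Under either prior, concentration of $B^TB/d$ shows that the parameter lies outside $\mathcal N_r$ with probability at most $Ce^{-cd}$.

Clip a general rule to $[-d,d]$. This raises its risk by at most $4E(y_M^2;|y_M|>d)=o(1/d)$. For a linear rule, replace $\hat\beta$ by zero whenever $\|\hat\beta\|>d$. For large $d$ this does not raise the risk on $\mathcal N_r$, because $\tau^2d^2\ge\|\theta\|^2$.

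In both cases, the modified rule has risk at most $Cd^2(1+\|B\|^2)$ throughout the support of the prior. By Cauchy–Schwarz, parameters outside $\mathcal N_r$ contribute $o(1/d)$ to its Bayes risk. $\square$
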